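# A LEFSCHETZ THEOREM AND A SELECTION THEOREM FOR UPPER/LOWER ACYCLIC COMPOSITIONS WITH FINITE-DIMENSIONAL RANGE

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 54C60, 54C65, 55M20, 55N30, 49J35.

Let $f$ be a quasi-concave-convex function on a product $X\times Y$ of convex sets in locally convex spaces, one of the two sets being compact and finite-dimensional. Bassanezi and Greco [3] found that the conclusion of Sion's minimax theorem [17] holds as soon as the multifunctions
$$\Gamma y=\{x: f(x,y)>r\}\quad\text{and}\quad \Omega x=\{y: f(x,y)<r\}$$
are lower semicontinuous for all real $r$. This is their marginal semicontinuity. Since $\Omega\circ\Gamma$ can have no fixed point, their result suggests a fixed point theory for compositions of lower semicontinuous multifunctions with nonclosed values, in which only one of the spaces is finite-dimensional.

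The two classical theories do not cover this situation. By a theorem of Michael [12, Theorem 3.1‴], a lower semicontinuous multifunction from a metrizable space to $\mathbb R^n$ with nonempty convex values has a continuous selection. But a composition need not have convex values, and its infinite-dimensional factors need not have selections. The homological theory of Eilenberg and Montgomery [7] and of Górniewicz [9] allows compositions, but it rests on upper semicontinuity and compact values.

In this note the homological theory is extended to lower semicontinuous factors with convex or, more generally, acyclic and equi-locally acyclic values. For compositions with values in a finite-dimensional compact set we obtain a Lefschetz theorem and, on metrizable domains, a selection with closed graph. We also show that such a composition may have no selection belonging to either classical theory.

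All spaces are separated and all vector spaces are real. We write $H_*$ for singular homology and $H^*$ for sheaf cohomology, with rational coefficients unless others are shown. The ring $H^*$ agrees naturally with Čech cohomology on paracompact spaces, and with singular cohomology on absolute neighbourhood retracts (ANRs, always metrizable). Recall that $\Gamma:T\twoheadrightarrow Z$ is *lower* (resp. *upper*) *semicontinuous* if $\{t:\Gamma t\cap V\ne\emptyset\}$ is open (resp. closed) whenever $V$ is.

Let $\Gamma$ have nonempty values. We call it *upper acyclic* if it is upper semicontinuous and its values are compact and have the cohomology of a point. We call it *lower acyclic* if it is lower semicontinuous, its values have the singular homology of a point, and the following homological form of Michael's equi-local connectedness [13] holds:

(L) For every $t\in T$, $z\in\Gamma t$, $k\ge0$ and neighbourhood $V$ of $z$, there are neighbourhoods $U$ of $t$ and $V'\subset V$ of $z$ such that $\widetilde H_k(\Gamma t'\cap V')\to\widetilde H_k(\Gamma t'\cap V)$ is zero for all $t'\in U$.

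The values of a lower acyclic multifunction need not be closed. Continuous maps belong to both classes.

**Example 1.** Let $Z$ be a subset of a topological vector space, locally convex or not. Every lower semicontinuous $\Gamma:T\twoheadrightarrow Z$ with nonempty convex values is lower acyclic. To check (L), take a balanced neighbourhood $O$ of $0$ with $Z\cap(z+O+O)\subset V$, and put $V'=Z\cap(z+O)$. A segment with endpoints in $\Gamma t'\cap V'$ lies in $\Gamma t'\cap V$. So the first set, if nonempty, contracts to a point in the second. □

An *acyclic composition* $R:T\twoheadrightarrow Z$ is a multifunction given in the form $R=\Gamma_m\circ\dots\circ\Gamma_1$, where each factor is upper acyclic or lower acyclic. The intermediate spaces are arbitrary. With the factorization we associate
$$G=\{(z_0,\dots,z_m): z_j\in\Gamma_jz_{j-1}\text{ for }1\le j\le m\}$$
and the projections $p:G\to T$ and $q:G\to Z$ on the first and last coordinates. Thus $Rt=q(p^{-1}(t))$.

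**Vietoris–Begle Theorem.** *For every acyclic composition, $p^*:H^*(T)\to H^*(G)$ is an isomorphism. In particular, the graph of a lower semicontinuous multifunction with nonempty convex values has the cohomology of its domain.*

The factorization therefore determines a homomorphism $R^*=(p^*)^{-1}q^*$.

**Lefschetz Theorem.** *Let $Y$ be an ANR and let $R:Y\twoheadrightarrow Y$ be an acyclic composition whose values all lie in one finite-dimensional compact subset of $Y$. Then $R^*$ has finite rank. If*
$$\Lambda(R):=\sum_k(-1)^k\operatorname{tr}\big(R^*|H^k(Y)\big)\neq0,$$
*as is the case when $Y$ is contractible, then $y\in Ry$ for some $y\in Y$.*

**Selection Theorem.** *Let $T$ be metrizable, let $Y$ be a nonempty compact convex subset of $\mathbb R^n$, and let $R:T\twoheadrightarrow Y$ be an acyclic composition. There is an upper semicontinuous multifunction $M\subset R$ with nonempty compact values such that $M\circ\varphi$ has a fixed point for every continuous $\varphi:Y\to T$.*

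The dimension of $T$ is not restricted. Embedding the range in a cube, we see that an acyclic composition from a metrizable space to any finite-dimensional separable metrizable space has an upper semicontinuous selection with nonempty compact values. One cannot ask for single or acyclic values, even when all the factors are convex-valued.

**Non-Selection Theorem.** *Let $T$ be a closed $3$-cell and $X$ the Hilbert cube. There are a lower semicontinuous $\Gamma:T\twoheadrightarrow X$ with nonempty convex values and a continuous $h:X\to\mathbb R^7$ such that $h\circ\Gamma$ contains no composition of upper acyclic multifunctions. In particular, $h\circ\Gamma$ has no continuous selection and is not admissible in the sense of* [9].

The next two examples show that neither the finite dimension of the range nor (L) can be omitted.

**Example 2** (cf. [12, §6]). Let $Y$ be an infinite-dimensional convex set, and let $b_0,b_1,\dots\in Y$ be affinely independent. Put $\Delta_k=\operatorname{conv}\{b_0,\dots,b_k\}$, $C=\bigcup_k\Delta_k$ and $C_k=C\setminus\Delta_k$. Each $C_k$ is convex and dense in $C$, so every multifunction whose values are among the $C_k$ is lower acyclic. Since $\bigcap_kC_k=\emptyset$, some such multifunction $Y\twoheadrightarrow Y$ has no fixed point.

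Next enumerate the rationals of $[0,1]$ as $t_0,t_1,\dots$, and put $\Gamma t_k=C_k$ and $\Gamma t=C_0$ for irrational $t$. If $M\subset\Gamma$ were upper semicontinuous with nonempty values, the closed sets $\{t:Mt\cap\Delta_k\neq\emptyset\}$ would cover $[0,1]$. By Baire's theorem one of them would contain an interval, hence a point $t_l$ with $l\ge k$. This contradicts $C_l\cap\Delta_k=\emptyset$. □

**Example 3** (a variant of a classical example). On the closed unit disc of $\mathbb C$ put $\Gamma0=\{1\}$ and, for $z\ne0$,
$$\Gamma z=\big\{w:|w|=1,\ \big|w-z/|z|\big|\ge|z|\big\}.$$
This multifunction is lower semicontinuous and has compact contractible values, but it has no fixed point. □

The theorem of [3] is the case $f=g$ of the following consequence, in which local convexity is not needed. For earlier work on inequalities of this kind see [10].

**Minimax Theorem.** *Let $X$ and $Y$ be nonempty convex sets in topological vector spaces, one of them compact and finite-dimensional. Let $f\le g$ be functions from $X\times Y$ to $\overline{\mathbb R}$, with $f$ quasi-concave in $x$ and $g$ quasi-convex in $y$. Suppose that $\sup_{x\in U}f(x,\cdot)$ is lower semicontinuous and $\inf_{y\in V}g(\cdot,y)$ is upper semicontinuous for all open $U\subset X$ and $V\subset Y$. Then $\inf_Y\sup_Xf\le\sup_X\inf_Yg$.*

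The closest earlier results restrict the dimension of the domain. Michael [13] selects from closed, sufficiently connected and equi-locally connected values in a complete metric space, over a finite-dimensional domain. Gutev and Valov [11] treat convex values that are closed in a $G_\delta$ subset of a Banach space, over a $C$-space. Such theorems can be used to approximate graphs, and so to reach some convex-valued cases of the Lefschetz Theorem. Banakh and Cauty [1] and Valov [19] construct homological selections of lower locally constant multifunctions over $C$-spaces and finite-dimensional spaces; the fixed point theorems of [19] concern upper semicontinuous maps. A Lefschetz theorem for strongly lower semicontinuous maps of finite $T_0$ spaces is proved in [2].

We shall use three standard facts; see [4, §§II.10–II.11] and, for the last, also [18, §6.6].

(A) A closed continuous surjection whose fibres are compact and have the cohomology of a point induces an isomorphism on $H^*$. No paracompactness is needed, because compact subsets of separated spaces are taut.

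(B) Homotopic maps induce the same homomorphism on $H^*$.

(C) Every cohomology class on an arbitrary subspace of a metrizable space extends to an open neighbourhood of that subspace.

Two lemmas lead to the Vietoris–Begle Theorem. The first is Bredon's construction of the singular cosheaf [4], which Petersen [15] used to compare singular and sheaf cohomology without paracompactness. The second carries out that comparison in all fibres at once, much as the relative de Rham complex does for smooth submersions [5].

For a space $Z$, let $S_*(Z)$ be the complex of rational singular chains. Let $\mathfrak S_*(Z)$ be the direct limit of $S_*(Z)\to S_*(Z)\to\cdots$, every arrow being barycentric subdivision. Subdivision is natural, is the identity in degree $0$, and induces the identity in homology. Hence $\mathfrak S_*(Z)$ is an augmented complex whose homology is naturally $H_*(Z)$.

**Lemma 1.** *For every rational vector space $A$ and every $k\geq 0$, the presheaf $U\mapsto\operatorname{Hom}(\mathfrak S_k(U),A)$ on $Z$ is a flabby sheaf.*

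**Proof.** Let $(U_i)$ be an open cover of an open set $U$. The sequence
$$\bigoplus_{i,j}S_k(U_i\cap U_j)\to\bigoplus_iS_k(U_i)\to S_k(U)$$
is exact in the middle, as one checks for each singular simplex separately. After finitely many subdivisions, any chain in $U$ lies in the image of the second arrow. So the corresponding sequence for $\mathfrak S_k$ is exact and its second arrow is onto. Applying $\operatorname{Hom}(\cdot,A)$ gives the sheaf axiom. Finally, $\mathfrak S_k(U)\to\mathfrak S_k(Z)$ is a direct limit of injections, so the restriction maps of the sheaf are onto. □

**Lemma 2.** *Let $G$ be the graph of a lower acyclic multifunction $\Gamma:T\twoheadrightarrow Z$. The projection $p:G\to T$ induces an isomorphism on $H^*$.*

**Proof.** By lower semicontinuity, $p$ is an open map. For an open $W\subset G$ write $W_t=W\cap p^{-1}(t)$.

Let $(A_t)_{t\in T}$ be rational vector spaces, and let $\mathcal I$ be the sheaf $U\mapsto\prod_{t\in U}A_t$ on $T$. We claim that
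$$\mathcal I(T)\to H^0(G;p^*\mathcal I)\ \text{ is bijective},\qquad H^k(G;p^*\mathcal I)=0\ \text{ for }k>0.\tag{1}$$
Since $p$ is open, $p^*\mathcal I$ is the sheaf associated with the presheaf $W\mapsto\mathcal I(pW)$. Define
$$\mathcal C^k(W)=\prod_{t\in T}\operatorname{Hom}\big(\mathfrak S_k(W_t),A_t\big).$$
By Lemma 1, each $\mathcal C^k$ is a flabby sheaf on $G$. The augmentations of the nonempty sets $W_t$ give a complex, natural in $W$,
$$0\to\mathcal I(pW)\to\mathcal C^0(W)\to\mathcal C^1(W)\to\cdots.\tag{2}$$
It is exact at $\mathcal I(pW)$, and its cohomology at $\mathcal C^k(W)$ is
$$\prod_{t\in pW}\operatorname{Hom}\big(\widetilde H_k(W_t),A_t\big).\tag{3}$$

Fix $k$ and a point $g\in W$. By (L) there is an open $W'$ with $g\in W'\subset W$ such that $\widetilde H_k(W'_t)\to\widetilde H_k(W_t)$ is zero for all $t$ simultaneously. Restriction to $W'$ therefore annihilates (3). Thus the direct limit of (2) over the neighbourhoods of $g$ is exact; that is, $\mathcal C^*$ is a flabby resolution of $p^*\mathcal I$. For $W=G$ the groups (3) vanish, since the values of $\Gamma$ are acyclic, and $pG=T$. This proves (1).

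Now let $\mathbb Q\to\mathcal I^*$ be the canonical (Godement) resolution of the constant sheaf on $T$. Each $\mathcal I^j$ has the form just considered. The functor $p^*$ is exact, so by (1) the complex $p^*\mathcal I^*$ is an acyclic resolution of the constant sheaf on $G$. The homomorphism $H^*(T)\to H^*(G)$ is therefore induced by $\mathcal I^*(T)\to(p^*\mathcal I^*)(G)$. By (1), this is an isomorphism of complexes. □

**Proof of the Vietoris–Begle Theorem.** If $\Gamma$ is upper or lower acyclic and $\varphi$ is continuous, then $\Gamma\circ\varphi$ is of the same kind as $\Gamma$. Let $G_j$ be the space of sequences $(z_0,\dots,z_j)$ with $z_i\in\Gamma_iz_{i-1}$ for $1\le i\le j$. Then $G_0=T$, $G_m=G$, and $G_j$ is the graph of an upper or lower acyclic multifunction on $G_{j-1}$. In the upper case, the projection $G_j\to G_{j-1}$ is closed and (A) applies. In the lower case, Lemma 2 applies. The map $p$ is the composition of these projections. □

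Applying the theorem with $\Gamma_1$ replaced by $\Gamma_1\circ\varphi$, we obtain, for every continuous $\varphi:S\to T$, that
$$G_S:=\{(s,g)\in S\times G:\varphi(s)=p(g)\}\to S\quad\text{induces an isomorphism on }H^*.\tag{4}$$
The classical computation with the class of the diagonal can now be carried out, although $G$ need not be compact.

**Proof of the Lefschetz Theorem.** Let $K\subset Y$ be a finite-dimensional compact set containing $q(G)$, and let $j:K\to\mathbb R^d$ be an embedding. Since $Y$ is an ANR, $j^{-1}$ extends to a map into $Y$ defined on a compact smooth $d$-dimensional submanifold with boundary containing $j(K)$. Let $N$ be the double of this submanifold. It is a closed oriented manifold, and we have maps $j:K\to N$ and $w:N\to Y$ with $w(j(y))=y$ for $y\in K$.

Put $a=(p^*)^{-1}(jq)^*:H^*(N)\to H^*(Y)$. Then $R^*=aw^*$ has finite rank. In every degree it has the same trace as the endomorphism $\tau=w^*a$ of $H^*(N)$. Form $G_N$ as in (4), with $\varphi=w$, and define $p',q':G_N\to N$ by $p'(x,g)=x$ and $q'(x,g)=jq(g)$. Since $(jq)^*=p^*a$, and $p(g)=w(x)$ on $G_N$, we have $q'^*=p'^*\tau$.

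Suppose that $R$ has no fixed point. An equality $x=jq(g)$ on $G_N$ would give $p(g)=w(x)=q(g)$, so $(q',p')$ misses the diagonal of $N\times N$. Let $(b_i)$ be a homogeneous basis of $H^*(N)$, and let $(b_i^\#)$ be the dual basis, so that $\langle b_i\smile b_l^\#,[N]\rangle=\delta_{il}$. The class
$$u=\sum_i(-1)^{\deg b_i}\,b_i\times b_i^\#$$
restricts to zero on the complement of the diagonal [14, §11]. Hence
$$0=(q',p')^*u=p'^*\Big(\sum_i(-1)^{\deg b_i}\,\tau b_i\smile b_i^\#\Big).$$
By (4), the class in parentheses is zero. Its value on $[N]$ is the alternating sum of the traces of $\tau$, so $\Lambda(R)=0$.

If $Y$ is contractible, then $\Lambda(R)=1$, because $R^*1=1$. □

We turn to the Selection Theorem. Let $Y\subset\mathbb R^n$ be nonempty, compact and convex; we may suppose that $n\ge2$. Fix $c\in Y$ and a generator $\sigma$ of $H^{n-1}(\mathbb R^n\setminus\{0\})$. Define
$$e:T\times(\mathbb R^n\setminus Y)\to\mathbb R^n\setminus\{0\},\qquad e(t,y)=y-c.$$
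A subset $M$ of $T\times Y$ will be called *essential* if $e^*\sigma$ extends to a cohomology class on $(T\times\mathbb R^n)\setminus M$.

**Lemma 3.** *If $T$ is metrizable, the graph of every acyclic composition $R:T\twoheadrightarrow Y$ contains an essential set that is closed in $T\times Y$.*

**Proof.** Put
$$S=\{(t,y)\in T\times\mathbb R^n:y\notin Rt\},\qquad O=T\times(\mathbb R^n\setminus Y)\subset S.$$
Using the projections of $S$ and $O$ to $T$, form $\pi:G_S\to S$ and $\pi_O:G_O\to O$ as in (4). On $G_S$ the map $\delta(t,y,g)=y-q(g)$ never vanishes, since $q(g)\in Rt$. By (4), there is $\alpha\in H^{n-1}(S)$ with $\pi^*\alpha=\delta^*\sigma$.

On $G_O$, the formula
$$y-(1-s)q(g)-sc,\qquad0\le s\le1,$$
defines a homotopy from $\delta$ to $e\circ\pi_O$. It avoids $0$, because $Y$ is convex and $y\notin Y$. By (B) and the injectivity of $\pi_O^*$, we get $\alpha|O=e^*\sigma$.

By (C), $\alpha$ extends to an open subset $V\supset S$ of $T\times\mathbb R^n$. The complement of $V$ is closed, lies in the graph of $R$, and is essential. □

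**Lemma 4.** *Let $Y=\prod_{i\in I}Y_i$, where $I$ is any set and each $Y_i\subset\mathbb R^{n_i}$ is nonempty, compact and convex. For each $i$, let $M_i\subset T_i\times Y_i$ be closed and essential, and let $\varphi_i:Y\to T_i$ be continuous. Then some $y\in Y$ satisfies $(\varphi_i(y),y_i)\in M_i$ for all $i$.*

**Proof.** Each condition defines a closed subset of the compact space $Y$, so it suffices to satisfy finitely many of them. Fixing the other coordinates, we may assume that $I$ is finite. Extend the $\varphi_i$ to $E=\prod_i\mathbb R^{n_i}$ by means of a retraction of $E$ onto $Y$, and consider the open sets
$$O_i=\{y\in E:y_i\notin Y_i\}\ \subset\ U_i=\{y\in E:(\varphi_i(y),y_i)\notin M_i\}.$$
On open subsets of $E$ we may use singular cohomology.

The map $y\mapsto y_i-c_i$ induces a class in $H^{n_i-1}(O_i)$, and this class extends to $U_i$ because $M_i$ is essential. Its coboundary $\omega_i\in H^{n_i}(E,O_i)$ therefore comes from $H^{n_i}(E,U_i)$. So the cup product of the $\omega_i$, which belongs to $H^*(E,\bigcup_iO_i)$, comes from $H^*(E,\bigcup_iU_i)$.

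On the other hand, $\omega_i$ is the pull-back of a generator of $H^{n_i}(\mathbb R^{n_i},\mathbb R^{n_i}\setminus Y_i)\cong\mathbb Q$. By the Künneth formula the cup product is not zero. Hence $\bigcup_iU_i\ne E$. Any point outside this union lies in $Y$ and satisfies all the conditions. □

**Proof of the Selection Theorem.** Let $M$ be the multifunction whose graph is the closed set given by Lemma 3. Since $Y$ is compact, $M$ is upper semicontinuous and has compact values. By Lemma 4 with a single index, $M\circ\varphi$ has a fixed point for every continuous $\varphi:Y\to T$. Taking $\varphi$ constant shows that the values of $M$ are nonempty. □

The closed selections also allow us to solve infinitely many inclusions at once, although the individual solution sets need not be closed. For finitely many lower semicontinuous convex-valued $R_i$, the next result reduces to a case of the theorem of Gale and Mas-Colell [8].

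**Intersection Theorem.** *Let $Y=\prod_{i\in I}Y_i$ be any product of nonempty finite-dimensional compact convex sets. For each $i$, let $\varphi_i$ be a continuous map from $Y$ to a metrizable space $T_i$, and let $R_i:T_i\twoheadrightarrow Y_i$ be an acyclic composition. Then*
$$\bigcap_{i\in I}\{y\in Y:y_i\in R_i\varphi_i(y)\}\neq\emptyset.$$

**Proof.** Apply Lemma 3 to each $R_i$, and then Lemma 4. □

**Example 4.** Consider countably many players. Player $i$ chooses $x_i$ in a nonempty convex subset $X_i$ of a topological vector space. The others observe $h_i(x_i)$, where $h_i$ is a continuous map into a finite-dimensional compact convex set $Y_i$. Suppose that the real payoff $u_i(x_i,y)$, defined for $y\in\prod_{j\ne i}Y_j$, is quasi-concave in $x_i$. Suppose also that $\sup_{x_i\in U}u_i(x_i,\cdot)$ is lower semicontinuous for every open $U\subset X_i$, and that $v_i=\sup_{x_i\in X_i}u_i(x_i,\cdot)$ is finite and continuous.

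For $\varepsilon>0$, the multifunction $\Gamma_iy=\{x_i:u_i(x_i,y)>v_i(y)-\varepsilon\}$ is lower semicontinuous with nonempty convex values. The Intersection Theorem, with $T_i=\prod_{j\neq i}Y_j$ and $R_i=h_i\circ\Gamma_i$, gives an $\varepsilon$-Nash equilibrium in pure strategies. □

The remaining construction rests on the familiar fact that the suspension of an acyclic polyhedron is contractible, whatever its fundamental group. We need the following properties of absolute retracts (ARs); see [16, Chapter 6]. The metrizable cone over an ANR is an AR. A metrizable union of two closed ANRs that meet in an ANR is an ANR. A simply connected ANR with the integral homology of a point is an AR.

**Proof of the Non-Selection Theorem.** We first build a space $A\subset\mathbb R^7$ containing a line $L$, then the map $h:X\to A$, and finally $\Gamma$.

Let $B$ be a wedge of two circles, with $\pi_1(B)$ free on $a,b$. Take a piecewise linear map $B\to B$ inducing $a\mapsto[a,b]$, $b\mapsto[a^2,b^2]$, as in [6]. It is zero on $H_1(B;\mathbb Z)$. It is injective on $\pi_1(B)$, since two noncommuting elements of a free group freely generate a subgroup. Let $P$ be the mapping telescope of $B\to B\to\cdots$. This is a locally finite two-dimensional polyhedron with the integral homology of a point and with $\pi_1(P)\neq1$. Each compact subset of $P$ lies in a subpolyhedron homotopy equivalent to $B$.

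Embed $P$ in the unit ball of $\mathbb R^5$ and put
$$K=\{(s,sx):0\le s\le1,\ x\in P\},\qquad A=\mathbb R\times K,\qquad L=\mathbb R\times\{0\}.$$
The cone $K$ is an AR. Being the union of a locally compact set and a point, it is a $G_\delta$ subset of $\mathbb R^6$. So $A$ is a completely metrizable AR. Let $\pi:A\setminus L\to P$ be the natural projection.

For $0<\varepsilon<1$, let $K_\varepsilon$ be the part of $K$ where $s\le\varepsilon$. The boundary in $A$ of a block $[\xi,\xi+\varepsilon]\times K_\varepsilon$ consists of two copies of $K$ glued along $P$. It is an ANR. By the van Kampen and Mayer–Vietoris theorems it is simply connected and integrally acyclic, so it is an AR. Hence the block retracts onto its boundary.

Retract in this way all the blocks with $\xi\in\varepsilon\mathbb Z$, leaving the other points fixed. This gives a continuous map $\rho_0:A\to A$. Using $\xi\in\varepsilon(\mathbb Z+\frac12)$ instead gives $\rho_1$. Both maps move points by less than $3\varepsilon$. Their images meet $L$ only at the ends of the respective blocks, so
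$$\rho_0(A)\cap\rho_1(A)\cap L=\emptyset.\tag{5}$$

Regard $X$ as a compact convex subset of $\ell_2$. Choose a linearly independent sequence $(x_j)$ in $X$ whose even and odd subsequences are both dense. For $i=0,1$ put
$$\Delta_i^k=\operatorname{conv}\{x_{2j+i}:j\le k\},\qquad C_i=\bigcup_k\Delta_i^k.$$
The sets $C_0$ and $C_1$ are disjoint, convex and dense in $X$. The space $C(X,A)$ with the uniform topology is completely metrizable, and by compactness its subsets
$$\mathcal U_k=\{h:h(\Delta_0^k)\cap h(\Delta_1^k)\cap L=\emptyset\}$$
are open.

They are also dense. Embed $A$ isometrically as a closed subset of a normed space, and let $r$ retract that space onto $A$. Let $\theta:X\to[0,1]$ be continuous and equal to $i$ on $\Delta_i^k$. For $h\in C(X,A)$, the map
$$r\big((1-\theta)\,\rho_0\circ h+\theta\,\rho_1\circ h\big)$$
belongs to $\mathcal U_k$ by (5). Since $h(X)$ is compact, this map tends uniformly to $h$ as $\varepsilon\to0$.

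Let $D$ be the closed disc and $\gamma:\partial D\to X$ an embedding. Since $A$ is an AR and $\pi_1(P)\ne1$, there are maps $h\in C(X,A)$ such that
$$h\gamma(\partial D)\cap L=\emptyset\quad\text{and}\quad\pi h\gamma\ \text{ is not null-homotopic in }P.\tag{6}$$
These maps form an open set. By Baire's theorem we can fix one that belongs to every $\mathcal U_k$. Then
$$h(C_0)\cap h(C_1)\cap L=\emptyset.\tag{7}$$

Put $T=D\times[0,1]$. The space $T\times A$ has continuum many compact subsets; list them as $M_\lambda$, $\lambda\in[0,1]$. If $M_\lambda$ contains a point $(z,\lambda,v)$ with $z\in D$ and $v\in L$, choose one such point, and use (7) to choose $i(\lambda)\in\{0,1\}$ with $v\notin h(C_{i(\lambda)})$. Otherwise put $i(\lambda)=0$. Define
$$\Gamma(z,\lambda)=\begin{cases}\{\gamma(z)\}&\text{if }z\in\partial D,\\ C_{i(\lambda)}&\text{otherwise.}\end{cases}$$
The values are nonempty and convex. Since $\gamma$ is continuous and both sets $C_i$ are dense, $\Gamma$ is lower semicontinuous.

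Suppose that $h\circ\Gamma$ contains a composition of upper acyclic multifunctions, with associated $G$, $p$, $q$. Then $G$ is compact, so $(p,q)(G)=M_\lambda$ for some $\lambda$. This set contains no point $(z,\lambda,v)$ with $v\in L$. Otherwise the point chosen above would lie in the graph of $h\circ\Gamma$, which (6) excludes for $z\in\partial D$ and the choice of $i(\lambda)$ excludes for the other $z$.

Hence $\pi q$ is defined on the compact space $G'=p^{-1}(D\times\{\lambda\})$. Its image lies in a subpolyhedron of $P$ that admits a homotopy equivalence $\kappa$ to $B$. Put $F=\kappa\pi q:G'\to B$. Over a point $(z,\lambda)$ with $z\in\partial D$, the map $F$ has the constant value $\ell(z)$, where $\ell=\kappa\pi h\gamma$. By (6), the loop $\ell$ is not null-homotopic.

By (4), $G'$ and the fibres of $p$ are connected, and $H^1(G')=0$. The group $H^1(G';\mathbb Z)$ embeds in $H^1(G')$, and the cohomology of a compact space commutes with direct sums of coefficients. So $H^1(G';J)=0$ for every free abelian group $J$. Equivalently, every principal $J$-bundle over $G'$ is trivial.

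Let $B_j$ be the covering of $B$ corresponding to the $j$-th derived subgroup of $\pi_1(B)$. The covering $B_{j+1}\to B_j$ is principal, with the free abelian group $H_1(B_j;\mathbb Z)$. By induction, $F$ lifts to every $B_j$. Each lift is constant on the connected fibres of $p$ over $\partial D\times\{\lambda\}$, and so descends to a continuous lift $\partial D\to B_j$ of $\ell$. Thus the conjugacy class of $\ell$ lies in every derived subgroup of $\pi_1(B)$. In a free group these subgroups have trivial intersection. So $\ell$ is null-homotopic, a contradiction. □

**Proof of the Minimax Theorem.** Suppose that $\sup_X\inf_Yg<r<\inf_Y\sup_Xf$ for some real $r$, and put
$$\Gamma y=\{x\in X:f(x,y)>r\},\qquad\Omega x=\{y\in Y:g(x,y)<r\}.$$
Both multifunctions have nonempty convex values. For an open $U\subset X$, the set $\Gamma y$ meets $U$ exactly when $\sup_{x\in U}f(x,y)>r$. So $\Gamma$ is lower semicontinuous, and the same holds for $\Omega$ by the symmetric argument. By Example 1, both are lower acyclic.

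Apply the Lefschetz Theorem to $\Omega\circ\Gamma$ if $Y$ is compact and finite-dimensional, and to $\Gamma\circ\Omega$ if $X$ is. In either case we find $x\in\Gamma y$ with $y\in\Omega x$. Then $r<f(x,y)\le g(x,y)<r$, which is impossible. □
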